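# Exact Byzantine-Resilient Output Optimization on $r$-Isolatable Graphs via One Attack-Free Exchange with Erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can detection and isolation give exact distributed optimization against Byzantine agents that know the detection rule? We study synchronous agents with private randomness, private links and erasable memory, on a known undirected graph. After one attack-free exchange between neighbors, an attacker of unlimited computing power may capture up to $r$ agents. The costs are smooth and strongly convex and are minimized over a box. The goal is that, with any prescribed probability between $1/2$ and $1$, all normal agents converge to the minimizer of the sum of the *true* costs of a common set containing every normal agent. We prove that this is possible if and only if the graph is $r$-isolatable, that is, $(r+1)$-vertex-connected. Neither cost redundancy nor a normal majority is needed. Accuracy $\varepsilon$ takes a number of bits polynomial in the network size, dimension, condition number and $\log(1/\varepsilon)$. For costs analytic in a neighborhood of fixed width, the computation is also polynomial. Exact convergence takes finitely many bits for finitely described costs. For general costs it uses an infinitely long first message, and a finite initialization provably cannot suffice.

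## I. Introduction

Distributed optimization steers the outputs of a multiagent system to the minimizer of a sum of local costs. A Byzantine agent can move that minimizer by sending false data. Filtering limits the damage but generally leaves a bias. Detection and isolation promise more, since the remaining agents can solve their problem exactly once the liars are gone.

Yan, Yan, Lv, Dong and Xia [1] pursue this idea for heterogeneous linear agents. They take all agents to be normal at time zero, test messages against decaying thresholds and a minimal inter-event interval, and use graphs that remain connected after $r$ removals. Their analysis assumes that the Byzantine agents fail to evade the tests, and they note that agents who understand the detector are beyond its reach. This paper treats those agents. The main resource turns out to be the assumption about time zero.

### A. Related Works and Motivations

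Mean-subsequence-reduced filters require robust graphs [2]. No method can expose an attacker that uses a substitute cost from the outset [3], and exact optimization against such an attacker requires redundant costs [4]. Other exact methods use stochastic trust observations [5] or identically distributed data at the normal agents [6]. Two-hop checks give exact averaging against agents that send the same message to all neighbors [7].

Communication is a second obstacle. Without a setup, Byzantine agreement among $N$ agents needs $N>3r$ and connectivity $2r+1$ [8]. Signatures remove these bounds [9]. On a complete network, unconditionally secure signatures can be set up using a broadcast channel [10], and a period without cheating can be exploited for later broadcasts [11]. On a sparse graph, an attack-free period as long as the diameter would let the agents distribute keys directly. After one exchange, however, an agent has heard only from its neighbors.

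Franklin and Wright [12] and Beimel and Franklin [13] transmit reliably below connectivity $2r+1$, using multicast and preshared keys respectively. Both endpoints are normal in those works. Here a key must reach a distant agent, correct and secret, even when its *creator* has already been captured. We must also verify gradients that only the suspect can compute.

Several ingredients are borrowed. Erasure after a safe deployment period is used in [14], and tags that skip one relay are due to Goodrich [15]. Charging two faults for altering a path goes back to [12]. Mutual authentication of packets follows [16], and our signatures are a variant of [17]. Our first audit is the low-degree fingerprint technique of streaming proofs [18]; see also [19]. Approximate verification of polynomial identities is studied in [20].

### B. Contributions and Organization

All results concern the attack model of Section II-B.

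- One attack-free exchange yields unconditionally secure signatures and Byzantine broadcast on every $r$-isolatable graph, for any $r\le N-2$. The new step is the key delivery in Lemma 4.
- We give a detector that, with any prescribed probability below one, never isolates a normal agent and isolates every agent whose gradient error exceeds a geometrically decaying threshold. For analytic costs, one secret gradient sample per neighbor audits a report at any later point (Lemma 8).
- Exact resilient output optimization is solvable precisely on $r$-isolatable graphs (Theorems 2 and 3). This characterization fails if the attack-free exchange, its secrecy or erasure is dropped.

Section II states the problem. Section III builds the communication protocol and Section IV the detector. Section V proves convergence and necessity. Section VI gives an example, Section VII concludes, and Section VIII contains the remaining proofs.

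**Notations:** $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. We put $Q=[-1,1]^q$, and $\mathbb F$ is a finite field. The Chebyshev polynomials are $T_l$. For $\rho>1$, $E_\rho\subset\mathbb C$ is the open ellipse with foci $\pm1$ whose semiaxes sum to $\rho$.

## II. Preliminaries

### A. Graph Theory and Supporting Lemmas

Let $\mathcal G$ be an undirected graph with vertex set $\mathcal V$ and neighbor sets $\mathcal N_i$. Throughout, $r\ge1$ and $N=|\mathcal V|\ge r+2$.

**Definition 1** ([1]). $\mathcal G$ is *$r$-isolatable* if deleting any set of at most $r$ vertices leaves it connected.

**Lemma 1** (Menger's theorem [21]). In an $r$-isolatable graph, any two vertices are joined by $r+1$ distinct paths with disjoint interiors.

The *tag* of $m\in\mathbb F^n$ under a key $(a,b)\in\mathbb F^n\times\mathbb F$ is $a^Tm+b$.

**Lemma 2.** Let the key be uniform and independent of $m$. A party whose only information on the key is the tag of $m$ produces a message $m'\ne m$ with its correct tag with probability at most $1/|\mathbb F|$.

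*Proof:* Given the tag, $a$ is uniform. Hence $a^T(m'-m)$ is uniform. ∎

**Lemma 3.** For each $\rho>1$ there is $C\ge1$ with the following property. Let $\psi$ be holomorphic on $E_\rho$, with $|\psi|\le1$ and $|\psi(0)|\ge e^{-J}$, where $J\ge1$. Let the points of $\Sigma\subset[-1,1]$ be at least $\Delta$ apart, where $0<\Delta\le1/2$. Then $|\psi(s)|\ge\Delta^{CJ}$ for all but at most $CJ$ points $s\in\Sigma$.

*Proof:* See Section VIII-A. ∎

### B. Attack Model

Agents communicate in rounds at times $0,h,2h,\dots$. The period $h>0$ is arbitrary, so any minimal inter-event interval can be prescribed. In a round, each agent sends one message to each neighbor, receives their messages and updates its memory. A message can be read or altered only at the two ends of its link. Agents have private random coins and can erase data. They know $\mathcal G$, $r$ and the constants in Assumptions 2 and 3 below.

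Round $0$, including its memory update, is the *initial exchange*. Every agent performs it correctly.

Afterwards the attacker may capture up to $r$ agents in total, at adaptively chosen times. It reads the current memory of a captured agent and controls that agent from then on. In each round it may read its incoming messages before sending. It knows the protocol, the graph and all costs, and has unlimited computing power.

The agents that are ever captured form the Byzantine set $\mathcal B$. The agents in $\mathcal H=\mathcal V\setminus\mathcal B$ are *normal*.

### C. Problem Formulation

Agent $i$ has a local cost $f_i:\mathbb R^q\to\mathbb R$ and dynamics
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^q. \tag{1}$$

**Assumption 1.** There are matrices $K_i,\Pi_i,\Gamma_i$ such that $A_i+B_iK_i$ is Hurwitz, $A_i\Pi_i+B_i\Gamma_i=0$ and $C_i\Pi_i=I$.

**Assumption 2.** Each $f_i$ is $1$-strongly convex, $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i\|_\infty\le M$ on $Q$. Here $L\ge1$ and $M\ge2$ are integers.

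The unit modulus and the unit box are normalizations. The next assumption is used only to bound computation.

**Assumption 3.** For some $\omega>0$, each $\nabla f_i$ extends holomorphically to the points of $\mathbb C^q$ at maximum-norm distance less than $\omega$ from $[-5,5]^q$, and $\|\nabla f_i\|_\infty\le M$ there.

Real-analytic costs on $\mathbb R^q$ satisfy Assumption 3 for some $\omega$ and $M$. For nonempty $\mathcal S\subseteq\mathcal V$, put
$$y^*_{\mathcal S}=\arg\min_{y\in Q}\sum_{j\in\mathcal S}f_j(y).$$

**Problem 1.** Given $p\in(0,1/2)$, design a protocol with the following property. For all costs satisfying Assumption 2 and every attacker, with probability at least $1-p$ there is a set $\mathcal S$ such that
$$\mathcal H\subseteq\mathcal S\subseteq\mathcal V,\qquad \lim_{t\to\infty}y_i(t)=y^*_{\mathcal S}\quad\text{for all }i\in\mathcal H.$$

**Remark 1.** A Byzantine agent is thus left with two options: contribute its true cost or be excluded. One cannot require $\mathcal S=\mathcal H$, because a captured agent may keep following the protocol.

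## III. Signature and Broadcast Protocol

In Sections III and IV, $\mathcal G$ is $r$-isolatable and the attacker is *static*: it captures a fixed set $\mathcal B$ immediately after the initial exchange. The proof of Theorem 1 removes the second restriction.

We describe one *session*. Different sessions use independent coins, and all are prepared during the same initial exchange.

### A. Delivery of Check Keys

Each agent $j$ has a number of *slots* polynomial in $N$. It uses each slot to sign at most one message $m\in\mathbb F^n$. A slot consists of independent uniform polynomials $W_0,\dots,W_n\in\mathbb F[X]$ of degree at most $D=N^2$. The signature of $m$ is
$$\sigma_m=W_0+\sum_{l=1}^n m_lW_l.$$

A *check key* of $j$ is a uniform point $\xi\in\mathbb F$ together with the values at $\xi$ of all of $j$'s polynomials. A pair $(m,\sigma)$ with $\deg\sigma\le D$ *passes* this key if $\sigma(\xi)=\sigma_m(\xi)$.

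For each ordered pair $j\ne i$, fix $r+1$ paths from $j$ to $i$ as in Lemma 1. The following steps are carried out independently for each pair.

*Initial exchange.* Agent $j$ draws a check key $c_a$ for each path $a$, with independent points $\xi$. It also draws a tag key $\kappa_{ab}$ for each ordered pair of distinct paths. The *packet* of path $a$ contains

- the check key $c_a$;
- the tag of $c_a$ under $\kappa_{ab}$, for every $b\ne a$;
- the key $\kappa_{ba}$, for every $b\ne a$.

On a path $j=v_0,v_1,\dots,v_\ell=i$, agent $j$ sends the packet to $v_1$. At the same time each interior vertex $v_c$ draws a *relay key* for this path. It sends that key to $v_{c+1}$ and, if $c\ge2$, to $v_{c-1}$. If $v_1$ is interior, it computes the tag $\tau_1$ of the received packet under its own relay key.

Each interior vertex then erases the relay key that it drew. Agent $j$ erases the packets and the coins used to form them, and keeps its polynomials.

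*Relay phase.* For $c=1,\dots,\ell-1$ in successive rounds, $v_c$ sends the packet and $\tau_c$ to $v_{c+1}$. If $v_{c+1}$ is interior, $v_c$ also sends the tag $\tau_{c+1}$ of the packet under the relay key drawn by $v_{c+1}$. Agent $v_{c+1}$ drops the packet unless $\tau_c$ is correct. Thus every relay must present a tag under a key that it no longer has.

*Selection.* Among the packets that reach $i$, packet $b$ *supports* packet $a$ if $a=b$, or if the copy of $\kappa_{ab}$ in packet $b$ confirms the corresponding tag on the check key in packet $a$. Let $\lambda$ be the largest integer such that at least $\lambda$ packets have at least $\lambda$ supporters each. Agent $i$ keeps the check keys of all packets with at least $\lambda$ supporters.

Call a path, and its packet, *clean* if the path has no Byzantine interior vertex.

**Lemma 4.** Let $i$ be normal and let $j\ne i$ be normal or Byzantine. Except with probability $2N^2/|\mathbb F|$, every check key of $j$ kept by $i$ is unaltered, and at least one comes from a clean packet.

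*Proof:* A clean packet arrives unaltered. The attacker never sees it, because $j$ erased it before any capture. We exclude two kinds of forgery.

First, let a path have exactly one Byzantine interior vertex $v_c$. The relay key drawn by $v_c$ is now held only by normal agents. The attacker sees one tag under that key, namely the tag of the original packet. By Lemma 2, $v_{c+1}$ accepts an altered packet with probability at most $1/|\mathbb F|$.

Second, let $b$ be clean. The key $\kappa_{ab}$ lies only in packet $b$, and the attacker sees at most one tag under it. So $b$ supports a packet $a$ with an altered check key with probability at most $1/|\mathbb F|$.

There are at most $2N^2$ such events. Suppose that none occurs. Among the $r+1$ paths, let $n_c$ be clean, let $n_e$ deliver nothing, let $n_f$ deliver an altered packet, and let $n_s$ be unclean but deliver the original packet. Altering a packet takes two Byzantine interior vertices, and the interiors are disjoint. Hence
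$$n_e+2n_f+n_s\le r,\qquad n_c+n_e+n_f+n_s=r+1,$$
which gives $n_c\ge n_f+1$.

The $n_c+n_s$ unaltered packets all support one another, so
$$\lambda\ge n_c+n_s>n_f+n_s.$$
A packet with an altered check key has no clean supporter. It therefore has at most $n_f+n_s$ supporters and is discarded. At least $\lambda$ packets are kept, while only $n_f+n_s$ delivered packets are unclean. So a kept packet is clean. ∎

Agent $i$ does not learn which of its keys is secret. It therefore declares a signature of $j$ *valid* only if it passes all the kept keys. An agent tests its own signatures using its polynomials.

For the analysis, define the *ideal run* by changing this rule. There, $(m,\sigma)$ is valid for a slot of $j$ if $\sigma=\sigma_m$ and, in case $j$ is normal, $j$ has signed $m$ in that slot. Ideal validity does not depend on the tester.

**Lemma 5.** Suppose the normal agents make at most $Z$ signature tests in a session. The probability that this session of the ideal run contains a test on which the two rules disagree is at most $(2N^4+2N^3Z)/|\mathbb F|$.

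*Proof:* See Section VIII-B. ∎

With the same coins, the real and ideal runs coincide until the first such disagreement.

### B. Broadcast

We use the protocol of Dolev and Strong [9]. Each agent reserves two slots for each broadcast. The sender accepts its own value, signs it and sends it to its neighbors in round $1$ of the broadcast.

In round $l\le N-1$, an agent that has accepted fewer than two values accepts a new value if it carries valid signatures of $l$ distinct other agents, including the sender. If $l<N-1$, it adds its own signature and forwards the value in round $l+1$. An agent examines at most two values per neighbor and round.

At the end, an agent outputs its accepted value if there is exactly one. Otherwise it regards the sender as silent.

**Lemma 6.** In the ideal run, all normal agents obtain the same output. If the sender is normal, this output is its value.

*Proof:* Let a normal agent $i$ accept $m$ in round $l$, with $l=0$ for the sender. Let $i'$ be a normal neighbor of $i$. If $i'$ is among the $l$ signers, it has already accepted $m$. Otherwise the signers, $i$ and $i'$ are distinct, so $l+1\le N-1$. Then $i'$ accepts $m$ by round $l+1$ unless it already holds two values.

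The normal agents induce a connected graph. Hence either all of them accept two values or all accept the same set. No other value can carry a valid signature of a normal sender. ∎

## IV. Attack Detection and Isolation

### A. Gradient Audits

At iteration $k\ge0$ the detection threshold is
$$\eta_k=\tfrac12\gamma^k,\qquad \gamma=1-\frac1{2L}.$$
Let $\nu_k$ be the largest power of two not exceeding $\eta_k/(4L)$, and put $\Lambda_k=Q\cap\nu_k\mathbb Z^q$.

A *report* is a vector in $\nu_k\mathbb Z^q\cap[-M,M]^q$. For a cost $f$ and a point $\delta\in\Lambda_k$, the honest report $R(\delta)$ is a fixed rounding of $\nabla f(\delta)$ with $\|R(\delta)-\nabla f(\delta)\|_\infty\le\nu_k$.

**Definition 2.** An *audit with error $\alpha$* for iteration $k$ specifies

- a random *sample* $(z,v)$ of $f$, drawn before $\delta$ is known;
- an independent secret $s$, uniform in a finite set $\Sigma$;
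- a *challenge* $d=d(\delta,z,s)$, lying in a fixed set of admissible challenges;
- a format for *responses*, and an honest response to each admissible challenge;
- a *report test* on a report $g$ and a response $P$, and a *sample test* on $(P,s,v)$.

The challenge map and the tests do not depend on $f$. For every $\delta\in\Lambda_k$, two properties are required.

**(A1)** The honest report and the honest response to an admissible $d$ pass the report test. That response also passes the sample test for every possible $(z,v,s)$ with $d(\delta,z,s)=d$.

**(A2)** Fix a report $g$ with $\|g-\nabla f(\delta)\|_\infty>\eta_k$. If $P$ is any function of $d$, then both tests pass with probability at most $\alpha$.

**Lemma 7.** Under Assumption 2, for each $\alpha\in(0,1)$ there is an audit whose data have bit length polynomial in $q$, $k$ and $\log(LM/\alpha)$.

*Proof:* Label the points of $\Lambda_k$ by distinct strings in $\{0,1\}^b$, with $b=O(q\log(1/\nu_k))$. Take a field with $|\mathbb F|\ge1+b/\alpha$ that is large enough to encode each coordinate of a report. Let $\tilde R:\mathbb F^b\to\mathbb F^q$ be the multilinear map that equals $R$ on the labels and vanishes on the other binary strings.

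Choose $z$ uniformly in $\mathbb F^b$ and put $v=\tilde R(z)$. Put $\Sigma=\mathbb F\setminus\{0\}$ and $d=(z-\delta)/s$. Every $d\in\mathbb F^b$ is admissible. A response is a vector of $q$ polynomials of degree at most $b$, and the honest response is $P(u)=\tilde R(\delta+ud)$. The report test is $P(0)=g$ and the sample test is $P(s)=v$. Property (A1) is immediate.

If $g\ne R(\delta)$ and $P(0)=g$, some component of $P(u)-\tilde R(\delta+ud)$ is a nonzero polynomial of degree at most $b$. The challenge is uniform for each $s$, so it is independent of $s$. The sample test therefore passes with probability at most $b/(|\mathbb F|-1)\le\alpha$. ∎

Computing $\tilde R$ may take a pass over the whole grid. For analytic costs this can be avoided.

**Lemma 8.** Under Assumptions 2 and 3, for each $\alpha\in(0,1)$ there is an audit whose sample is a single rounded gradient evaluation. Its bit lengths, computation and number of gradient evaluations are polynomial in $q$, $k$ and $\log(LM/\alpha)$, with constants depending only on $\omega$.

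*Proof:* See Section VIII-C. ∎

### B. Attack Detection and Isolation Mechanism

A suspect may have just one normal neighbor, so voting cannot settle an accusation. Instead, each agent signs samples of its cost while it is still normal. A sample that contradicts a later response is then evidence that every agent can check.

**Algorithm 1** (horizon $\bar k\le\infty$).

*Initial exchange.* Prepare a session for each $k<\bar k$. For each such $k$ and each $i\in\mathcal N_j$, agent $j$ draws an independent sample of $f_j$, signs it in a reserved slot of session $k$ and sends it to $i$. It then erases the sample, its coins and the signature. Put $\delta_0=0$ and $\mathcal S_{-1}=\mathcal V$.

*Iteration $k$.* The broadcasts within each step run in parallel.

1. Run the relay phase and the selection of session $k$.
2. Each $j\in\mathcal S_{k-1}$ broadcasts its report $g_{j,k}$ at $\delta_k$.
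3. For each neighbor $j\in\mathcal S_{k-1}$, agent $i$ draws a secret $s$ and broadcasts the challenge $d_{ij}$ computed from $j$'s sample.
4. Agent $j$ broadcasts a response to each admissible challenge.
5. If the sample test fails, $i$ broadcasts a *complaint* consisting of the sample, its signature and $s$.
6. Form $\mathcal S_k$ by deleting $j$ from $\mathcal S_{k-1}$ if any of the following holds:
   - its report or a required response is missing or malformed;
   - one of its responses fails the report test;
   - a complaint about one of its responses has a valid signature of $j$ in the reserved slot, has $s\in\Sigma$, reproduces the challenge and fails the sample test.
7. Cut the links to deleted agents and set
$$\delta_{k+1}=\operatorname{round}_{\Lambda_{k+1}}\operatorname{proj}_Q\Big(\delta_k-\frac1{L|\mathcal S_k|}\sum_{j\in\mathcal S_k}g_{j,k}\Big), \tag{2}$$
using a fixed nearest-point rounding rule.

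During iteration $k$, agent $i$ applies
$$u_i=\Gamma_i\delta_k+K_i(x_i-\Pi_i\delta_k). \tag{3}$$

To fix the parameters, put $p_k=2^{-N-k-1}p$ and use audits with error $p_k/(2N)$. A session contains $O(N^2)$ broadcasts, so the number $Z$ of signature tests is polynomial in $N$. For session $k$, use the smallest binary field that makes the bound of Lemma 5 at most $p_k/2$. Take $n$ large enough to encode any value signed in that session.

## V. Convergence Analysis

### A. Convergence of the Optimal Observer

**Theorem 1.** Let $\mathcal G$ be $r$-isolatable and let Assumption 2 hold. For every attacker of Section II-B, with probability at least $1-p$, all normal agents compute the same sequences $\delta_k$ and $\mathcal S_k$ in Algorithm 1, and the following hold throughout the run.

1. No normal agent is isolated: $\mathcal H\subseteq\mathcal S_k$.
2. Every $j\in\mathcal S_k$ satisfies $\|g_{j,k}-\nabla f_j(\delta_k)\|_\infty\le\eta_k$.
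3. If $0\le l\le k$ and $\mathcal S_l=\dots=\mathcal S_{k-1}=\mathcal S$, then
$$\|\delta_k-y^*_{\mathcal S}\|\le2\sqrt q\,\gamma^{k-l}. \tag{4}$$

Iteration $k$ takes at most $5N$ rounds. The number of bits it requires, including its part of the initial exchange, is polynomial in $N$, $q$, $k$ and $\log(LM/p)$. Under Assumption 3, with the audit of Lemma 8, the same holds for computation and gradient evaluations, with constants depending on $\omega$.

*Proof:* We first consider the ideal run with a static attacker.

*Agreement and assertion 1.* Suppose the normal agents share $\delta_k$ and $\mathcal S_{k-1}\supseteq\mathcal H$. Only links to Byzantine agents have been cut, which those agents could also achieve by silence. So Section III applies. By Lemma 6, the normal agents see the same reports, challenges, responses and complaints. Ideal validity is the same for all of them, so they compute the same $\mathcal S_k$ and $\delta_{k+1}$.

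A validly signed sample of a normal agent $j$ is one that $j$ really drew. By (A1), none of the conditions in step 6 applies to $j$. Induction gives agreement and assertion 1.

*Assertion 2.* Reports of normal agents are accurate. Let $j$ be Byzantine. Its degree is at least $r+1$, so it has a normal neighbor $i$. Fix all coins except those of $i$'s sample of $f_j$ and $i$'s secret for that sample in iteration $k$.

Agent $j$ erased this sample before its capture. Thus $\delta_k$ and $g_{j,k}$ are now fixed, and $j$'s response depends on the remaining coins only through $d_{ij}$. If the report has error above $\eta_k$, then by (A2) both tests pass with probability at most $p_k/(2N)$. If the report test fails, $j$ is deleted. If the sample test fails, $i$ complains with a signature that $j$ made correctly in round $0$, and again $j$ is deleted. Hence assertion 2 fails at iteration $k$ with probability at most $p_k/2$.

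*Assertion 3.* The average of the costs in $\mathcal S$ is $1$-strongly convex with $L$-Lipschitz gradient. Its projected gradient map with step $1/L$ is $(1-1/L)$-Lipschitz and fixes $y^*_{\mathcal S}$. When $\mathcal S_k=\mathcal S$, assertion 2 and (2) give
$$\|\delta_{k+1}-y^*_{\mathcal S}\|\le\Big(1-\frac1L\Big)\|\delta_k-y^*_{\mathcal S}\|+\sqrt q\Big(\frac{\eta_k}L+\nu_{k+1}\Big).$$
The last term is at most $\sqrt q\,\gamma^{k-l}/L$. Since $Q$ has diameter $2\sqrt q$ and $1-1/L+1/(2L)=\gamma$, induction from $k=l$ proves (4).

*The real run.* By Lemma 5, the real and ideal runs differ with probability at most $\sum_kp_k/2$. A static attacker therefore causes failure with probability at most $\sum_kp_k\le2^{-N}p$.

Now take an adaptive attacker and a fixed set $\mathcal B$ with $|\mathcal B|\le r$. A static attacker holding $\mathcal B$ can simulate it. It runs each member of $\mathcal B$ correctly until that member is requested, and it gives up if another agent is requested. The two runs coincide whenever the adaptive attacker's final set is $\mathcal B$. Summing over at most $2^N$ sets bounds the failure probability by $p$.

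*Complexity.* The relay phase and the four broadcast steps take at most $N$ rounds each. The session field satisfies $\log|\mathbb F|=O(N+k+\log(1/p))$. The numbers of slots, packets and tags are polynomial in $N$. The remaining bounds follow from Lemmas 7 and 8. ∎

### B. Convergence of Output Trajectory Tracking

**Theorem 2.** Let $\mathcal G$ be $r$-isolatable, let Assumptions 1 and 2 hold, and fix $h>0$ and $p\in(0,1/2)$. In the model of Section II-B, the following hold.

1. Algorithm 1 with $\bar k=\infty$ solves Problem 1. Convergence is exponential after the last isolation. The messages of round $0$ are infinite bit strings, and all later messages are finite.
2. Let $\varepsilon\in(0,1)$, $n_\varepsilon=\lceil2L\ln(2\sqrt q/\varepsilon)\rceil$ and $\bar k=(r+1)n_\varepsilon$. Let the agents freeze their reference after the first $n_\varepsilon$ consecutive iterations with the same set $\mathcal S$. With probability at least $1-p$, all normal outputs converge to one point within $\varepsilon$ of $y^*_{\mathcal S}$, and $\mathcal S\supseteq\mathcal H$. The total number of bits is polynomial in $N$, $q$, $L$ and $\log(M/(p\varepsilon))$. Under Assumption 3, with $\omega$ fixed, so is the computation of the reference.
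3. If each cost is specified by a bit string of known finite length, Problem 1 can be solved with finitely many bits in $O(N)$ rounds.

*Proof:* For any constant $y^*$, the error $e_i=x_i-\Pi_iy^*$ satisfies, by (1), (3) and Assumption 1,
$$\dot e_i=(A_i+B_iK_i)e_i+B_i(\Gamma_i-K_i\Pi_i)(\delta_k-y^*),\qquad y_i-y^*=C_ie_i.$$
Hence $y_i\to y^*$ if the reference tends to $y^*$, and exponential convergence is inherited.

Work on the event of Theorem 1. The sets $\mathcal S_k$ decrease and take at most $r+1$ values. For assertion 1, they are eventually constant, and (4) applies. For assertion 2, one value occupies at least $n_\varepsilon$ consecutive iterations, and $2\sqrt q\,\gamma^{n_\varepsilon}\le\varepsilon$.

For assertion 3, use one session. In round $0$, agent $j$ gives its signed description to every neighbor. After the relay phase, each neighbor broadcasts it. Retain $j$ if exactly one validly signed description of $f_j$ appears. In the ideal run, a normal neighbor always supplies the true description, and a normal $j$ has no other. So all normal agents know the same set $\mathcal S\supseteq\mathcal H$ and its true costs. Each runs projected gradient descent locally to generate its reference. The passage to the real run is as in Theorem 1. ∎

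**Remark 2.** If every Byzantine agent eventually falls silent or makes a report with error above $\eta_k$, the final set in assertion 1 is exactly $\mathcal H$. This covers every attack in which each Byzantine agent's reporting errors fail to tend to zero. Detection of such attacks is assumed in [1] and proved here.

### C. Necessity of the Conditions

**Theorem 3.** For $p<1/2$, Problem 1 is unsolvable in each of the following cases, even for quadratic costs.

1. $\mathcal G$ is not $r$-isolatable.
2. An agent may be captured before round $0$.
3. Agents cannot erase their coins or received messages, and some vertex has degree at most $2r-1$ and a non-neighbor.
4. The attacker sees all coins of round $0$, and some set of at most $2r$ vertices separates two vertices, one of which has no neighbor in that set.
5. At the end of round $0$, each agent has only a finite bit string in memory, besides oracle access to its own cost.

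*Proof:* Start all plants at zero. Give one agent $j$ the cost $\frac12\|y-\theta\mathbf e\|^2$, where $\mathbf e$ is the first unit vector and $\theta\in[0,1]$. Give all others the cost $\frac12\|y\|^2$.

If $\theta=0$, the only permitted limit is $0$. If $\theta=1$ and $j$ is normal, every permitted limit is nonzero. In cases 1–4 we construct one run of each kind in which a normal agent $i$ has the same distribution of observations. This contradicts $p<1/2$. The constructions are indistinguishability arguments in the style of [3], [8].

*Case 1.* Let at most $r$ vertices separate $i$ from $j$. The attacker captures and silences them after round $0$. Nothing that $i$ observes depends on $\theta$.

*Case 2.* When $\theta=0$, the attacker captures $j$ and runs it with $\theta=1$. When $\theta=1$, it does nothing.

*Case 3.* Let $j$ be the given vertex and $i$ a non-neighbor. Split $\mathcal N_j$ into $\mathcal R_0$ and $\mathcal R_1$, with $|\mathcal R_0|\le r-1$ and $|\mathcal R_1|\le r$.

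When $\theta=0$, the attacker captures $\mathcal R_0\cup\{j\}$. It recomputes their memories as if $j$ had performed round $0$ with $\theta=1$ and fresh coins. When $\theta=1$, it captures $\mathcal R_1$ and recomputes their memories as if $j$ had used $\theta=0$ and fresh coins.

The other messages of round $0$ do not depend on $j$, so the resulting global states have the same law. In both runs, everyone then follows the protocol, with $j$ using $\theta=1$.

*Case 4.* Split the separator into $\mathcal R_0$ and $\mathcal R_1$, each of size at most $r$. Let $j$ be the vertex with no neighbor in it, let $\mathcal U$ be the component of $j$, and let $i$ lie in another component. Outside $\mathcal U$, the memories after round $0$ do not depend on $\theta$.

Form a system with two copies $\mathcal U^0,\mathcal U^1$ of $\mathcal U$, having $\theta=0,1$, the same initial coins and independent later coins. After round $0$, attach $\mathcal U^0$ only to $\mathcal R_1$, and $\mathcal U^1$ only to $\mathcal R_0$. Missing links are silent, and links outside $\mathcal U$ are unchanged. For either value of $\theta$, the attacker realizes this system by capturing $\mathcal R_\theta$ and simulating $\mathcal U^{1-\theta}$.

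*Case 5.* The joint law of the memories after round $0$ is a distribution on a countable set. Such distributions form a separable space in total variation. So uncountably many $\theta\in(0,1]$ give laws at pairwise distance less than $1-2p$. Choose two of them, $\theta$ and $\theta'$, with irrational ratio.

With parameter $\theta'$ and no attack, the required limit is $\theta'\mathbf e/N$. With parameter $\theta$, let the attacker capture $j$ and continue with the oracle for $\theta'$. The permitted limits are now rational multiples of $\theta\mathbf e$. Thus convergence of an agent $i\neq j$ to $\theta'\mathbf e/N$ has probability at least $1-p$ in the first run and at most $p$ in the second. The runs differ only in the law of the memories, which is a contradiction. ∎

By Theorem 2 and case 1, under Assumptions 1 and 2, **Problem 1 is solvable in the model of Section II-B if and only if $\mathcal G$ is $r$-isolatable.**

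## VI. Illustrative Example

Consider an assembly task for eight robots satisfying Assumption 1, with costs $\frac12\|y-y_i(0)\|^2$ and $y_i(0)\in Q$. Join robot $i$ to $i\pm1$, $i\pm2$ and $i+4$ modulo $8$. This Harary graph is $5$-vertex-connected.

By Theorem 2, any four robots may be captured after the initial exchange. With probability at least $1-p$, the other four converge to the centroid of the true initial positions of the retained robots. Without a setup, Byzantine agreement against four faults would require thirteen robots and connectivity nine. By case 3 of Theorem 3, erasure is indispensable on this graph.

## VII. Conclusion

With private links and erasure, one attack-free exchange makes detection and isolation effective against attackers who know the protocol. The exact graph condition is that the normal agents remain connected for every choice of at most $r$ Byzantine agents.

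Unlike the protocol of [1], ours uses synchronous rounds, knowledge of the graph and multihop relaying. It covers the $r$-total attack model. Unknown graphs, directed graphs and $r$-local attacks are not treated here.

## VIII. Appendix

### A. Proof of Lemma 3

This is a classical Blaschke–Harnack argument. Let $\chi$ map $E_\rho$ conformally onto the unit disk, with $\chi(0)=0$. By compactness there are $a<1$ and $c\in(0,1]$ such that, on $[-1,1]$,
$$|\chi(s)|\le a,\qquad |\chi(s)-\chi(s')|\ge c|s-s'|.$$
Fix $a'\in(a,1)$.

Let $\Psi=\psi\circ\chi^{-1}$ have $n_z$ zeros in $|w|\le a'$, counted with multiplicity. Divide $\Psi$ by the Blaschke product of these zeros and call the quotient $\Phi$. By the maximum principle, $|\Phi|\le1$. Hence $e^{-J}\le|\Psi(0)|\le(a')^{n_z}$, and so $n_z\le J/\ln(1/a')$.

The function $-\ln|\Phi|$ is nonnegative and harmonic in $|w|<a'$, and it is at most $J$ at the origin. Harnack's inequality bounds it by $J(a'+a)/(a'-a)$ on $|w|\le a$.

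Each zero lies at distance less than $c\Delta/2$ from $\chi(s)$ for at most one $s\in\Sigma$. Discard these points, of which there are at most $n_z$. At each remaining point, every Blaschke factor has modulus at least $c\Delta/4$. Therefore
$$|\psi(s)|\ge(c\Delta/4)^{n_z}\exp\Big(-J\,\frac{a'+a}{a'-a}\Big).$$
Since $\Delta\le1/2$, a sufficiently large $C=C(\rho)$ gives the claim. ∎

### B. Proof of Lemma 5

Work in the ideal run. The proof of Lemma 4 applies unchanged, so its conclusion holds for all pairs except with probability $2N^4/|\mathbb F|$. When it holds, every correct signature passes all kept keys. A disagreement on $(m,\sigma)$ must then be of one of two kinds.

*Case 1: $\sigma\ne\sigma_m$, but the pair passes the key of a clean packet.* The point $\xi$ of that key affects only the packet and its tags, which stay among normal agents. The ideal run never uses check keys to make a decision about a signature. Thus $\xi$ is independent of $(m,\sigma,\sigma_m)$. A nonzero polynomial of degree at most $D$ vanishes at $\xi$ with probability at most $D/|\mathbb F|$. There are at most $N$ paths, so this case has probability at most $N^3/|\mathbb F|$ per test.

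*Case 2: $\sigma=\sigma_m$, but the signer is normal and has not signed $m$ in this slot.* Fix all coins except the polynomials $W=(W_0,\dots,W_n)$ of the slot. All messages so far depend on $W$ only through its values at the signer's check points and through at most one signature $\sigma_{m'}$, where $m'\ne m$. Indeed, an ideal test for this slot is just a comparison with the pair already signed. Given these data, $W$ is uniform on an affine space.

There are at most $(N-1)(r+1)\le D$ check points. So some nonzero polynomial $Y$ of degree at most $D$ vanishes at all of them. Choose $a\in\mathbb F^{n+1}$ with $a^T(1,m)=1$ and, if $m'$ exists, $a^T(1,m')=0$.

For each $c\in\mathbb F$, the translation $W\mapsto W+c\,aY$ preserves the affine space and adds $cY$ to $\sigma_m$. Hence $\sigma=\sigma_m$ has probability at most $1/|\mathbb F|$.

Summing both cases over at most $Z$ tests proves the lemma. ∎

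### C. Proof of Lemma 8

Write $\eta=\eta_k$. We use the following facts [22, Theorems 8.1 and 8.2]. If a function is holomorphic and bounded by $M$ on $E_\varrho$, its $l$th Chebyshev coefficient has modulus at most $2M\varrho^{-l}$. Its Chebyshev interpolant of degree $l$ has error at most $4M\varrho^{-l}/(\varrho-1)$ on $[-1,1]$.

*Parameters.* Choose a rational $\rho>1$ such that every point of $E_{\rho^2}$ is at distance less than $\omega/4$ from $[-1,1]$. Take $C=C(\rho)$ from Lemma 3, and put
$$M'=M+\frac{2M}{1-\rho^{-1}},\quad J=\ln\frac{2M'}\eta,\quad m_0=\Big\lceil\frac{3CJ}\alpha\Big\rceil,\quad\Delta=\frac1{3qm_0}.$$
For a mesh $\beta\in(0,1)$, let $n_0$ be the largest integer with $2M\rho^{-2n_0}\ge\beta$, and put
$$\Theta=\beta\big(2n_0+3+(1-\rho^{-2})^{-1}+L\sqrt q\big).$$
Let $\beta$ be the largest power of two such that
$$\beta\le\frac1{2q},\qquad\Theta\le\frac\eta4,\qquad2\Theta<\Delta^{CJ}.$$
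Since $n_0=O(\log(M/\beta))$, such a $\beta$ exists and $\log(1/\beta)=O(J\log(qm_0)+\log L)$.

*The audit.* Choose $z$ uniformly in $Q\cap\beta\mathbb Z^q$, and let $v\in\beta\mathbb Z^q$ satisfy $\|v-\nabla f(z)\|_\infty\le\beta$. Put
$$\Sigma=\{1-l\Delta:0\le l<m_0\},\qquad d=\beta\Big\lfloor\frac{z-\delta}{s\beta}\Big\rfloor,$$
with the floor taken in each coordinate. Every $s\in\Sigma$ satisfies $1\le1/s\le1+1/(2q)$, so $\|d\|_\infty\le4$. The admissible challenges are all $d\in\beta\mathbb Z^q$ with this bound.

A response has the form
$$P=\sum_{l=0}^{n_0}c_lT_l,\qquad c_l\in\beta\mathbb Z^q,\qquad\|c_l\|_\infty\le2M\rho^{-2l}.$$
The report test is $\|P(0)-g\|_\infty\le\eta/2$. The sample test is $\|P(s)-v\|_\infty\le\Theta$.

*Property (A1).* For admissible $d$, the function $G(u)=\nabla f(\delta+ud)$ is holomorphic on $E_{\rho^2}$, with $\|G\|_\infty\le M$. Its Chebyshev coefficients therefore obey the size bounds imposed on responses.

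The honest agent computes the first $n_0+1$ coefficients to accuracy $\beta$, by interpolation at $O(\log(M/\beta))$ points. It clips them to the allowed ranges and rounds toward zero. Each coefficient then has error at most $2\beta$. Adding the tail of the series gives
$$\|P(u)-G(u)\|_\infty\le2\beta(n_0+1)+\frac\beta{1-\rho^{-2}},\qquad u\in[-1,1]. \tag{5}$$
If $d=d(\delta,z,s)$, then $\|\delta+sd-z\|_\infty\le\beta$, and so
$$\|G(s)-v\|_\infty\le(L\sqrt q+1)\beta. \tag{6}$$
The right sides of (5) and (6) sum to $\Theta$, so the sample test passes. The report test passes because $\Theta+\nu_k\le\eta/2$. These operations have the stated polynomial cost.

*Property (A2).* Let $\|g-\nabla f(\delta)\|_\infty>\eta$. Fix a challenge $d$ whose response passes the report test. Some component $\psi$ of $P-G$ then has $|\psi(0)|>\eta/2$. Since $|T_l|\le\rho^l$ on $E_\rho$, we have $|\psi|\le M'$ there.

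By (6), passing the sample test implies $|\psi(s)|\le2\Theta<M'\Delta^{CJ}$. Apply Lemma 3 to $\psi/M'$. For this $d$, at most $CJ$ values of $s$ can pass.

It remains to account for what $d$ reveals about $s$. Given $s$ and $d$, the point $z$ lies in a half-open cube of side $s\beta\le\beta$, which contains at most one grid point. Each pair $(d,s)$ therefore has probability at most $m_0^{-1}(\beta/2)^q$.

The set $Q-\delta$ is convex and contains $0$. So every vector $(z-\delta)/s$ lies in $(1+\frac1{2q})(Q-\delta)$, a cube of side $2+1/q$. Hence at most $((2+1/q)/\beta+2)^q$ challenges can occur. Both tests pass with probability at most
$$\frac{CJ}{m_0}\Big(1+\frac1{2q}+\beta\Big)^q\le\frac{eCJ}{m_0}\le\alpha.\qquad∎$$
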